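# When Pattern-by-Pattern Stops Working: Sharp Limits for Multiclass Logistic Models with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary logistic response under a Gaussian Pattern Mixture Model (GPMM), one logistic model per missingness pattern suffices to approximate the Bayes probabilities within 0.036. We ask what remains of this Pattern-by-Pattern (PbP) guarantee when the response has more than two classes. We prove that the best PbP classifier has risk at most 3/2 times the Bayes risk, whatever the dimension, the number of classes and the pattern distribution. The factor 3/2 is sharp at every Bayes risk up to 1/2, already with three independent Gaussian inputs, and the supremum of the excess risk is exactly 1/4. The upper bound rests on a dilation inequality for convex sets under the product of a logistic and a Gaussian measure. No similar guarantee holds for probabilities or for the usual estimator. With three classes, the best uniform approximation of the Bayes probabilities can be off by almost 1/2. With enough classes, PbP fitted by maximum likelihood can have limiting risk close to one while the Bayes risk is close to zero.

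## 1 Introduction

A classifier deployed on incomplete data must make a decision for every pattern of missing entries. The Pattern-by-Pattern (PbP) strategy does so by training a separate model on each pattern. It requires neither imputation nor a model of the missingness mechanism, and it is cheap when a few patterns dominate.

Its validity depends on whether the complete-data model keeps its form once the missing inputs are integrated out. Linear regression does so when the inputs are Gaussian on each pattern (Le Morvan et al., 2020; Ayme et al., 2022). Logistic regression does not (Reyero Lobo et al., 2024). Muller, Scornet and Josse (2025) showed that the defect is small for a binary response: on each pattern, the Bayes probability is uniformly within about 0.036 of a logistic function. In that setting the Bayes classifier is even exactly linear on each pattern.

Both facts use that the missing inputs act through one scalar score. With $K$ classes, they perturb $K-1$ score differences in a correlated way, and the Bayes frontiers bend. This leads to our question: how much can PbP lose when there are more than two classes?

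**Contributions.** Under a Gaussian Pattern Mixture Model and a multinomial logistic response, we compare the risk $R^{\rm PbP}$ of the best PbP classifier with the Bayes risk $R^\star$. Our main result is

$$R^{\rm PbP}\le \min\{\tfrac32R^\star,\ 2R^\star-(R^\star)^2\},$$

together with a construction that matches this bound for all $R^\star\le 1/2$ and for $R^\star=2/3,3/4,\dots$ We then show that the uniform approximation of probabilities breaks down at three classes. Finally, we show that maximum likelihood is not within any constant factor of the Bayes risk with four classes, and can misclassify almost everything with more. All lower bounds use independent standard Gaussian inputs, one of which is Missing Completely At Random (MCAR).

**Outline.** Section 2 introduces the notation. Section 3 states the results and illustrates them in dimension two. All theorems are proved in Appendix A.

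**Related work.** Muller et al. (2025) is the closest work. It treats a binary response, as do Reyero Lobo et al. (2024) and Ray Choudhury et al. (2026), the latter for parameter estimation. In econometrics, a Gaussian average of softmax functions is a mixed logit, which is well known to be richer than a logit (McFadden and Train, 2000). We are not aware of a sharp comparison between their classification risks.

The bound $2R^\star-(R^\star)^2$ comes from the classical calculation of Cover and Hart (1967) for a label drawn from the posterior. What is new here is the improvement to 3/2 and the sharpness of both bounds. Our constructions use the fact that multiclass linear classifiers can imitate decision trees (Daniely et al., 2012).

For binary labels, minimizing the logistic loss can give an error close to one on adversarial input distributions (Ben-David et al., 2012). For homogeneous halfspaces, Ji et al. (2022) obtain an error of the order of the square root of the optimum with a discontinuous input density. They also prove that at most a logarithmic factor is lost with standard Gaussian inputs. We borrow their observation that a little label noise limits the size of the fitted coefficients, and show that with more classes both failures occur for Gaussian inputs.

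## 2 Problem Setting

Let $X\in\mathbb R^d$ be the input and let $Y$ be a label with $K\ge2$ values. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\sigma_k(v)=e^{v_k}/\sum_l e^{v_l}$ for the softmax.

**Missing data.** The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. For a pattern $m$, the vector of observed entries is $X_{obs(m)}$. A classifier sees $\widetilde X=(X_{obs(M)},M)$.

**Supervised learning.** The risk of a classifier $g$ is $R(g)=\mathbb P[Y\neq g(\widetilde X)]$. The Bayes probabilities are

$$\eta^\star_{m,k}(x)=\mathbb P[Y=k\mid X_{obs(m)}=x,\ M=m],$$

and the Bayes risk is $R^\star=1-\mathbb E[\max_k\eta^\star_{M,k}(X_{obs(M)})]$.

**Pattern-by-Pattern approaches.** A PbP logistic predictor outputs $\sigma(s_m(x))$ on pattern $m$, where each $s_m$ is an affine map to $\mathbb R^K$. The associated PbP classifier is $\arg\max_k s_{m,k}(x)$, with ties resolved by the smallest index. Its decision regions on each pattern are convex.

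We let $R^{\rm PbP}$ be the infimum of $R(g)$ over PbP classifiers. We let $\widehat g_n$ be the PbP classifier fitted by unpenalized maximum likelihood on $n$ independent observations.

## 3 Approximation Properties of Multiclass PbP

**Assumption 3.1 (Multinomial logistic model).** There are $b\in\mathbb R^K$ and $B\in\mathbb R^{K\times d}$ such that $\mathbb P[Y=k\mid X,M]=\sigma_k(b+BX)$.

**Assumption 3.2 (GPMM).** Given $M=m$, the input has law $\mathcal N(\mu_m,\Sigma_m)$, with $\Sigma_m$ invertible.

The parameters of different patterns are unrelated, so the data may be missing not at random. Given $M=m$, Gaussian conditioning gives $b+BX=u_m(X_{obs(m)})+Z_m$, where $u_m$ is affine and $Z_m$ is a centered Gaussian vector independent of $X_{obs(m)}$. Hence

$$\eta_m^\star(x)=F_m(u_m(x)),\qquad F_m(u)=\mathbb E[\sigma(u+Z_m)].\tag{1}$$

### 3.1 The Best PbP Classifier: a Sharp Factor 3/2

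For $K=2$, the symmetry of $Z_m$ makes $\arg\max_k u_{m,k}(x)$ a Bayes classifier, so that $R^{\rm PbP}=R^\star$. In general we have the following bound.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2,*

$$R^{\rm PbP}\le\min\{\tfrac32R^\star,\ 2R^\star-(R^\star)^2\}.$$

*In particular, $R^{\rm PbP}-R^\star\le1/4$.*

The proof, in Appendix A.1, keeps the slopes of $u_m$ and draws the intercepts at random. Adding a copy of the full latent noise, Gaussian plus Gumbel, gives the second bound. Adding half of it gives the first, through the inequality

$$F_{m,k}(u)\,\big(1-F_{m,k}(2u)\big)\le\tfrac12\big(1-F_{m,k}(u)\big)\qquad\text{for all }u\text{ and }k.\tag{2}$$

One might expect to gain by optimizing the slopes as well. In the worst case nothing is gained.

**Theorem 3.4.** *Let $J\ge2$ be an integer and let $\varepsilon>0$. There is a multinomial logistic model with $X\sim\mathcal N(0,I_{J+1})$ that has the following property. If $X_{J+1}$ is MCAR with probability $p$ and the other inputs are always observed, then*

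$$R^\star\le p\,(1-1/J)+\varepsilon,\qquad R^{\rm PbP}\ge p\,(1-1/J^2)-\varepsilon.$$

The proof is in Appendix A.2. Take $J=2$ and vary $p$. With suprema over all models satisfying Assumptions 3.1 and 3.2, the two theorems give

$$\sup\{R^{\rm PbP}:R^\star\le r\}=\tfrac32r\quad\text{for all }0<r\le\tfrac12,\qquad\qquad\sup\,(R^{\rm PbP}-R^\star)=\tfrac14.$$

Taking $p=1$ shows that PbP can square the accuracy. A Bayes accuracy of $1/J$ can drop to $1/J^2$, and no further. For the other values of $r>1/2$, we determine the worst case only up to an additive error of $1/144$ (end of Appendix A.2).

Theorem 3.4 also applies to mean or linear regression imputation followed by logistic regression, with or without the mask as an input, since these are PbP classifiers. It does not apply to multiple imputation, which averages several softmax outputs as in (1).

### 3.2 Three Classes: Bayes Probabilities Are Far from Logistic

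The probability bound of Muller et al. (2025) has no useful analogue for $K=3$, even in a fully symmetric model.

**Theorem 3.5.** *Let $X\sim\mathcal N(0,I_3)$ and $\mathbb P[Y=k\mid X]=\sigma_k(\lambda X)$. Suppose that $X_3$ is always missing and that $X_1,X_2$ are observed, and let $\eta^\lambda$ be the Bayes probabilities. Then*

$$\liminf_{\lambda\to\infty}\ \inf_{s\text{ affine}}\ \sup_{x\in\mathbb R^2}\ \max_k\,|\eta_k^\lambda(x)-\sigma_k(s(x))|\ge\tfrac12.$$

The proof is in Appendix A.3. The missing input blurs the two frontiers of class 3 and leaves the frontier between classes 1 and 2 sharp. A logistic model cannot reproduce this, because the third log-odds is the difference of the other two.

With more classes, the error can also be large on average. The excess risk of a plug-in classifier is at most twice the mean of its largest probability error. Theorem 3.4 with $J=2$ and $p=1$ therefore forces this mean to be at least $1/8-\varepsilon$.

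### 3.3 The Maximum Likelihood Estimator

Minimizing the empirical misclassification rate on each pattern attains $R^{\rm PbP}$ asymptotically, by the sample complexity bounds of Daniely et al. (2012). In practice one maximizes the likelihood instead, and the guarantee of Theorem 3.3 is then lost.

**Theorem 3.6.** *Let $X\sim\mathcal N(0,I_2)$, with $X_1$ always observed and $X_2$ always missing. There is a universal constant $c>0$ such that the following hold for every $\varepsilon\in(0,1/4)$.*

*(i) Some logistic model with four classes has $R^{\rm PbP}\le2\varepsilon$ and $\liminf_nR(\widehat g_n)\ge c\sqrt\varepsilon$ almost surely.*

*(ii) Some logistic model with finitely many classes has $R^{\rm PbP}\le2\varepsilon$ and $\liminf_nR(\widehat g_n)\ge1-3\varepsilon$ almost surely.*

The proof is in Appendix A.4. In both examples, the missing input triggers one rare class, whose probability is nearly constant in $X_1$. To give that class enough probability, the fit must keep its coefficients small. It then fails to predict the classes that occupy short intervals of $X_1$.

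### 3.4 Illustration with Two Observed Inputs

**A curved frontier.** Take $\lambda=1$ in Theorem 3.5. Put $r=\log(e^{x_1}+e^{x_2})$ and

$$h(r)=\mathbb E\Big[\frac1{1+e^{X_3-r}}\Big]=\frac12+\frac12\,\mathbb E\Big[\frac{\sinh r}{\cosh r+\cosh X_3}\Big].$$

Classes 1 and 3 have probabilities $e^{x_1-r}h(r)$ and $1-h(r)$, so they tie when $x_1=r-\operatorname{logit}h(r)$. Since $\cosh X_3>1$ almost surely, we have $0<\operatorname{logit}h(r)<r$ for $r>0$. As $r\downarrow0$ along the tie, $x_2\to-\infty$ and $x_1\to0$ through positive values. The frontier approaches a line without meeting it, so the Bayes classifier is already nonlinear with three classes.

**The extremal example.** Draw many thin horizontal and vertical strips in a square, and give each strip its own label. The sign of the missing input decides whether the horizontal or the vertical labels are in use. A point outside the active strips receives an unpredictable label.

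On every strip, the Bayes classifier is right half of the time. A PbP classifier has disjoint convex regions, and two such regions cannot cross. It can therefore keep only about half of the total area of the strips, and is right on them a quarter of the time. Filling the plane with such grids at many scales gives the risks $1/2$ and $3/4$.

## 4 Conclusion

The near-exactness of PbP logistic regression under Gaussian pattern mixtures is specific to two classes. For any number of classes, a good PbP classifier still exists, with sharp worst-case factor 3/2. However, no PbP predictor need give accurate probabilities, and maximum likelihood need not find that classifier.

These are worst-case results. To come within $\varepsilon$ of the factor 3/2, our construction uses many classes, with $\log K=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. The best factor for a fixed $K\ge3$ remains open.

## A Proofs

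We use three classical facts. Here $\gamma$ is a standard Gaussian measure and $\zeta\sim\mathcal N(0,1)$.

**(F1)** A standard logistic variable $L$ has the law of $\tau\zeta$, for some random $\tau>0$ independent of $\zeta$ (Andrews and Mallows, 1974).

**(F2)** If a closed symmetric convex set $S$ has measure $\mathbb P[|\zeta|\le w]$ under a centered Gaussian law, then $2S$ has measure at least $\mathbb P[|\zeta|\le2w]$ (Latała and Oleszkiewicz, 1999).

**(F3)** If $\gamma(C)=\Phi(w)$, then $\gamma(C+v)\ge\Phi(w-\|v\|)$ for every vector $v$. This is the Neyman–Pearson lemma for a Gaussian shift.

Let $\mu$ be the law of $(L,\xi)$, where $\xi$ is a standard Gaussian vector independent of $L$. Let $\gamma_t$ be the law of $(t\zeta,\xi)$, with $\zeta$ independent of $\xi$, so that $\mu=\mathbb E[\gamma_\tau]$. Conditioning on the scale is a known way of transferring Gaussian inequalities (Eskenazis et al., 2018). Here it is not enough on its own, because the bound in (F2) is concave in the measure of $S$ and Jensen's inequality goes the wrong way.

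**Lemma A.1.** *If $S$ is closed, symmetric and convex, and $s=\mu(S)$, then $\mu(2S)\ge 2s/(1+s^2)\ge2s-s^2$.*

*Proof.* The second inequality holds because the difference equals $s^2(1-s)^2/(1+s^2)$.

For the first, we may assume $0<s<1$. Choose $c>0$ with $\mathbb P[|L|\le c]=\tanh(c/2)=s$. Put $s_t=\gamma_t(S)$ and $r_t=\mathbb P[|t\zeta|\le c]$, so that $\mathbb E[s_\tau-r_\tau]=0$.

The function $f(l)=\mathbb P[(l,\xi)\in S]$ is even, and it is log-concave by Prékopa's theorem. It is thus nonincreasing in $|l|$, and $s_t=\mathbb E f(t\zeta)$ is nonincreasing in $t$. Moreover,

$$t\sqrt{2\pi}\,e^{c^2/(2t^2)}(s_t-r_t)=\int\big(f(l)-\mathbf 1_{|l|\le c}\big)\,e^{(c^2-l^2)/(2t^2)}\,dl.$$

The integrand is nondecreasing in $t$. Indeed, for $|l|\le c$ the first factor is nonpositive and the second is nonincreasing, while for $|l|>c$ the first is nonnegative and the second increases. Hence $s_t-r_t$ changes sign at most once, from negative to positive.

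Define $\psi$ on $[0,1]$ by $\psi(\mathbb P[|\zeta|\le w])=\mathbb P[|\zeta|\le2w]$. Its derivative at that point is $2e^{-3w^2/2}$. So $\psi$ is concave, and $\psi'(s_t)$ is nondecreasing in $t$. There is therefore a constant $\kappa$ such that $(\psi'(s_t)-\kappa)(s_t-r_t)\ge0$ for all $t$. By (F2) and concavity,

$$\gamma_t(2S)\ge\psi(s_t)\ge\psi(r_t)+\psi'(s_t)(s_t-r_t)\ge\psi(r_t)+\kappa(s_t-r_t).$$

Averaging over $\tau$ gives $\mu(2S)\ge\mathbb P[|L|\le2c]=\tanh c=2s/(1+s^2)$. ∎

The next lemma removes the symmetry assumption. For Gaussian measures, dilation bounds for nonsymmetric sets go back to Landau and Shepp (1970).

**Lemma A.2.** *For every closed convex set $C$, we have $\mu(C)\,(1-\mu(2C))\le\frac12(1-\mu(C))$.*

*Proof.* Put $a=\mu(C)$ and $a'=\mu(2C)$. We may assume $a>0$.

*Case $a\le1/2$.* It suffices to prove $a'\ge2a-\frac12$, since

$$a\big(\tfrac32-2a\big)=\tfrac12(1-a)-\tfrac12(1-2a)^2.$$

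If $0\in C$, then $2C\supset C$, so $a'\ge a\ge2a-\frac12$.

Otherwise, fix $t$ and make a linear change of coordinates that turns $\gamma_t$ into $\gamma$. Let $v$ be the point of $C$ nearest to the origin, and write $\gamma(C)=\Phi(w)$. Since $C\subset\{y:\langle y,v\rangle\ge\|v\|^2\}$, we have $w\le-\|v\|<0$. Convexity gives $2C\supset C+v$. By (F3) and the convexity of $\Phi$ on $(-\infty,0]$,

$$\gamma(2C)\ge\Phi(w-\|v\|)\ge\Phi(2w)\ge2\Phi(w)-\tfrac12.$$

Thus $\gamma_t(2C)\ge2\gamma_t(C)-\frac12$ for every $t$, and we average over $\tau$.

*Case $a>1/2$.* Let $S=C\cap(-C)$, $U=C\cup(-C)$ and $s=\mu(S)$. As $\mu$ is symmetric,

$$2a=s+\mu(U),\qquad2a'=\mu(2S)+\mu(2U).$$

In particular $s\in[2a-1,a]$. So $S$ is nonempty, which gives $0\in C$ and $2U\supset U$. Lemma A.1 now yields $2(a'-a)\ge s(1-s)$. This concave function of $s$ is smallest at an endpoint of $[2a-1,a]$, so

$$2(a'-a)\ge(1-a)\min\{2(2a-1),\,a\}\ge(1-a)\,\frac{2a-1}{a}.$$

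The last step uses $2\ge1/a$ and $a^2\ge2a-1$. Rearranging gives $1-a'\le(1-a)/(2a)$. ∎

The last lemma adapts the simulation of trees in Daniely et al. (2012).

**Lemma A.3.** *Let $y:\mathbb R^d\to\{1,\dots,K\}$ be computed by a finite binary tree with hyperplane splits and a different label at each leaf. There are affine maps $s^\lambda$ such that $\sigma_{y(x)}(s^\lambda(x))\to1$ for almost every $x$ as $\lambda\to\infty$. For Gaussian $X$, the corresponding logistic laws of $(X,Y)$ therefore converge in total variation to the law of $(X,y(X))$.*

*Proof.* Let $H$ be the height of the tree, and let node $v$ split according to the sign of an affine function $f_v$. Put

$$s_k^\lambda=\sum_{v\text{ strict ancestor of }k}\pm\,\lambda^{H-\operatorname{depth}(v)}f_v,$$

with the sign of the branch leading to $k$. Take $x$ outside the splitting hyperplanes, and $k\ne y(x)$. Let $v$ be the last common ancestor of $k$ and $y(x)$, and put $i=H-\operatorname{depth}(v)\ge1$. Then

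$$s^\lambda_{y(x)}(x)-s^\lambda_k(x)=2\lambda^i|f_v(x)|+O(\lambda^{i-1})\longrightarrow\infty.$$

Convergence in total variation follows by dominated convergence. ∎

### A.1 Proof of Theorem 3.3

We first prove (2). Fix $m$, $k$ and $u$, and write $Z_m=\Gamma\xi$ with $\xi$ standard Gaussian. The function

$$V(z)=\log\sum_{j\ne k}\exp\big(u_j-u_k+(\Gamma z)_j-(\Gamma z)_k\big)$$

is convex, so $C=\{(l,z):l\ge V(z)\}$ is closed and convex. Since $\mathbb P[L\ge v]=1/(1+e^v)$,

$$F_{m,k}(u)=\mathbb E\big[(1+e^{V(\xi)})^{-1}\big]=\mu(C).$$

Apply $\sum_je^{2y_j}\le(\sum_je^{y_j})^2$ to the exponents in $V(\xi/2)$. This gives

$$F_{m,k}(2u)\ge\mathbb E\big[(1+e^{2V(\xi/2)})^{-1}\big]=\mathbb P[L/2\ge V(\xi/2)]=\mu(2C).$$

Inequality (2) now follows from Lemma A.2.

Let $Z'_m$ be a copy of $Z_m$, and let $G$ have independent standard Gumbel coordinates. Take these vectors independent of each other and of $(X,M,Y)$. For $t>0$, define the random PbP classifier

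$$g_t(x,m)=\arg\max_k\big(u_m(x)+t(Z'_m+G)\big)_k.$$

The Gumbel-max identity $\mathbb P[\arg\max(v+G)=k]=\sigma_k(v)$ shows that $\mathbb P[g_t(x,m)=k]=F_{m,k}(u_m(x)/t)$.

Fix $(x,m)$. Let $k$ be a Bayes label there, and let $a=F_{m,k}(u_m(x))$. The classifier is right whenever both $Y$ and $g_t$ equal $k$. Its expected conditional error is thus at most

$$(1-a)+a\big(1-F_{m,k}(u_m(x)/t)\big).$$

For $t=1/2$, this is at most $\frac32(1-a)$ by (2). For $t=1$, it equals $1-a^2$. The mean of $a$ over $(x,m)$ is $1-R^\star$. Integrating, with Jensen's inequality in the second case, we obtain

$$\mathbb E\,R(g_{1/2})\le\tfrac32R^\star,\qquad\mathbb E\,R(g_1)\le1-(1-R^\star)^2.$$

Every realization of $g_t$ is a PbP classifier, so both quantities bound $R^{\rm PbP}$. Finally, $R^{\rm PbP}-R^\star\le R^\star(1-R^\star)\le1/4$. ∎

### A.2 Proof of Theorem 3.4

Fix an integer $N\ge2$ and $\delta\in(0,1/3)$. We write $|\cdot|$ for Lebesgue measure.

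**One grid.** Let $E=\bigcup_{i=0}^{N-1}[i/N,\ i/N+1/N^2)$. A *needle of direction $j$* in $[0,1)^J$ is a box whose $j$-th side is $[0,1)$ and whose other sides are among the $N$ intervals of $E$.

The needles of one direction are disjoint, with total volume $v=N^{1-J}$. Needles of different directions meet only inside $E^J$, which has volume $v/N$. The union $U$ of all needles therefore satisfies $|U|\ge Jv(1-1/N)\ge v$.

An interval $I\subset[0,1)$ contains $\lfloor N|I|\rfloor$ full periods of $E$, so $|I|\le N|I\cap E|+1/N$. Let $(C_\nu)$ be pairwise disjoint convex sets indexed by the needles. Integrating over the lines parallel to the needle $\nu$ gives

$$|C_\nu\cap\nu|\le N|C_\nu\cap E^J|+|\nu|/N.$$

Summing and using disjointness,

$$\sum_\nu|C_\nu\cap\nu|\le v\,(1+J/N)\le\theta\,|U|,\qquad\theta=\frac{1+J/N}{J(1-1/N)}.\tag{3}$$

**Filling the space.** Take a cube in $\mathbb R^J$ of Gaussian measure at least $1-\delta$. Divide it into equal cubes on each of which the Gaussian density varies by a factor at most $1+\delta$. Place a scaled copy of the grid in each of them.

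The part of a cube not covered by its needles is a union of cubes whose sides are $N^2$ times shorter. Place a grid in each of those, and continue for $D$ rounds in total, where $(1-v)^D\le\delta$.

In each initial cube, the uncovered part has relative volume at most $\delta$, and hence relative Gaussian measure at most $2\delta$. So the needles cover Gaussian measure at least $1-3\delta$. The sets $U$ of different grids are disjoint. Summing (3) over the grids, we get, for any disjoint convex sets indexed by all the needles,

$$\sum_\nu\gamma(C_\nu\cap\nu)\le(1+\delta)\,\theta.\tag{4}$$

**The labels.** Build a tree in three stages.

1. Split $X_{J+1}$ into $J$ intervals of equal probability.
2. In the $j$-th interval, split $x=(X_1,\dots,X_J)$ so that every needle of direction $j$ is a leaf. To do so, first cut along the hyperplanes bounding the initial cubes. In a cube carrying a grid, cut each coordinate other than $j$ into $N^2$ equal parts. Some of the resulting columns are the needles of direction $j$. Cut the other columns into cubes, and repeat in those that carry a grid.
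3. Split every leaf that is not a needle into $N$ equally likely parts along $X_{J+1}$.

Give each leaf its own label, and first suppose that $Y$ is the label given by the tree. The Bayes risk on the complete pattern is then zero. On the incomplete pattern, the label of needle $\nu$ has probability $\mathbf 1_{x\in\nu}/J$, and every other label has probability at most $1/(JN)$. The Bayes accuracy on this pattern is thus at least $(1-3\delta)/J$.

The decision regions of a PbP classifier are disjoint and convex. By (4), its accuracy on the incomplete pattern is at most

$$\frac{(1+\delta)\theta}{J}+\frac1{JN}.$$

As $N\to\infty$ and $\delta\to0$, these two bounds tend to $1/J$ and $1/J^2$. Fix $N$ and $\delta$ so that both are within $\varepsilon/2$ of their limits. By Lemma A.3, some logistic model is within $\varepsilon/2$ of the tree model in total variation. Passing to that model changes the risk of every classifier by at most $\varepsilon/2$, for every $p$. ∎

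**Intermediate risks.** Add an independent observed input and split on it first. Use the construction for $J$ on one side and the construction for $J+1$ on the other, with $p=1$. Fixing the unused inputs leaves a linear classifier linear, so the bounds above hold on each side. We thus approach every point of the chord joining $(1-1/J,\,1-1/J^2)$ to the corresponding point for $J+1$. For $J\ge2$, this chord lies below the curve $2r-r^2$ by at most $1/(2J(J+1))^2\le1/144$.

### A.3 Proof of Theorem 3.5

For $x_1\ne x_2$, dominated convergence gives

$$\eta^\lambda(x)\longrightarrow\eta^\infty(x)=\big(\Phi(x_1)\mathbf 1_{x_1>x_2},\ \ \Phi(x_2)\mathbf 1_{x_2>x_1},\ \ 1-\Phi(\max(x_1,x_2))\big).$$

Suppose that, along a sequence $\lambda_n\to\infty$, some logistic predictors $q^n$ have uniform error at most $\frac12-\varepsilon$, with $\varepsilon>0$.

On the open set $\{x_2<x_1,\ |\Phi(x_1)-\frac12|<\varepsilon/2\}$, both $\eta_1^\infty$ and $\eta_3^\infty$ exceed $\frac12-\varepsilon/2$. At each point of this set, $q_1^n$ and $q_3^n$ are therefore eventually at least $\varepsilon/2$. Using three affinely independent points, we see that the affine functions $\log(q_1^n/q_3^n)$ have bounded coefficients. By symmetry, so do the functions $\log(q_2^n/q_3^n)$.

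A subsequence of $(q^n)$ thus converges pointwise to a continuous $q$, and $|q_1-\eta_1^\infty|\le\frac12-\varepsilon$ off the diagonal. But $\eta_1^\infty$ jumps by $\Phi(t)$ at $(t,t)$. Hence $\Phi(t)\le1-2\varepsilon$ for all $t$, a contradiction. ∎

### A.4 Proof of Theorem 3.6

Partition $\mathbb R$ into intervals $I_1,\dots,I_{K-1}$. Consider the tree that outputs $0$ if $X_2>\Phi^{-1}(1-\varepsilon)$, and otherwise outputs the index of the interval containing $X_1$. We use the logistic model of Lemma A.3, with $\lambda$ chosen last and sufficiently large.

Predicting the index of the interval is a PbP classifier: take as scores the pieces of a convex piecewise affine function with the right breakpoints. Its risk is $\varepsilon$ in the tree model. Hence $R^{\rm PbP}\le2\varepsilon$ for large $\lambda$.

**The limit of the estimator.** Normalize the scores by $s_0=0$. The population loss $-\mathbb E\log\sigma_Y(s(X_1))$ is strictly convex in the coefficients. It dominates $\mathbb E[\max_ks_k(X_1)-s_Y(X_1)]$. This last function is continuous and positively homogeneous, and it is positive for $s\ne0$ because all Bayes probabilities are positive. So the loss is coercive and has a unique minimizer $s$.

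Put $q=\sigma(s)$ and $\pi_k=\mathbb P[Y=k]$. The first-order conditions are

$$\mathbb E[q_k(X_1)]=\pi_k,\qquad\mathbb E[X_1q_k(X_1)]=\mathbb E[X_1\mathbf 1_{Y=k}].\tag{5}$$

The empirical losses are convex, so by the law of large numbers they converge locally uniformly, almost surely. The fitted coefficients then converge to those of $s$. Let $T>0$, and let $\mathcal K$ be a set of classes none of which maximizes $q_k(x)$ at any $x\in[-T,T]$. By Fatou's lemma,

$$\liminf_nR(\widehat g_n)\ge\mathbb P[Y\in\mathcal K,\ |X_1|\le T]\quad\text{almost surely}.\tag{6}$$

**The rare class bounds the slopes.** Suppose that the minimal loss is at most $\ell$, and put

$$\Lambda=\frac{2\ell}{\varepsilon\,\varphi(T+3)}.$$

In both applications below, $\Lambda\ge1$. The function $A=-\log q_0=\log\sum_ke^{s_k}$ is convex and nonnegative, and $\mathbb E[A(X_1)\mathbf 1_{Y=0}]\le\ell$.

For large $\lambda$, every unit interval $I\subset[-T-3,T+3]$ satisfies $\mathbb P[Y=0,X_1\in I]\ge\varepsilon\varphi(T+3)/2$. By convexity, $A\ge A(x)$ on at least one of $[x-1,x]$ and $[x,x+1]$. Hence $A\le\Lambda$ on $[-T-2,T+2]$.

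The convex functions $\max_ks_k$ and $A$ both take values in $[0,\Lambda]$ on this interval. They are therefore $\Lambda$-Lipschitz on $[-T-1,T+1]$. Writing $q_{\max}=\max_kq_k$, it follows that $\log q_{\max}$ is $2\Lambda$-Lipschitz there.

Suppose that class $k$ is maximal at some $x\in[-T,T]$. The slope of $s_k$ is then a subgradient of $\max_js_j$ at $x$, so $\log q_k$ is also $2\Lambda$-Lipschitz on $[-T-1,T+1]$. Integrating $q_k\varphi$ over $[x-1/\Lambda,x+1/\Lambda]$ and using (5), we obtain

$$\pi_k\ge\frac{2e^{-2}\varphi(T+1)}{\Lambda}\,q_{\max}(x)\ge\frac{\varphi(T+1)}{4\Lambda}\,q_{\max}(x).\tag{7}$$

**Proof of (i).** Take $T=1$ and $w=\varphi(2)\varphi(4)\sqrt\varepsilon/128$. Use the intervals $I_1=(-\infty,-w)$, $I_2=[-w,w]$ and $I_3=(w,\infty)$.

To bound the loss, consider the scores $(0,\,-x/\sqrt\varepsilon,\,0,\,x/\sqrt\varepsilon)$. With $t=|x|/\sqrt\varepsilon$, their log-normalizer is $t+2\log(1+e^{-t})$. Since $t\le1$ on $I_2$, their loss in the tree model is at most

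$$2\,\mathbb E\,e^{-|X_1|/\sqrt\varepsilon}+\sqrt\varepsilon\,\mathbb E|X_1|+\mathbb P[|X_1|\le w]\le(1.6+0.8+0.8)\sqrt\varepsilon.$$

By dominated convergence, we may take $\ell=4\sqrt\varepsilon$ for large $\lambda$. Then $\Lambda=8/(\varphi(4)\sqrt\varepsilon)$.

Since $q_{\max}\ge1/4$, inequality (7) shows that a class which is maximal somewhere in $[-1,1]$ has probability at least $w$. In the tree model $\pi_2\le0.8w$, so for large $\lambda$ class 2 is never maximal there. Also, in the tree model,

$$\mathbb P[Y=2,\ |X_1|\le1]\ge2(1-\varepsilon)\varphi(1)w>w/3.$$

For large $\lambda$, (6) therefore gives $\liminf_nR(\widehat g_n)\ge w/3$.

**Proof of (ii).** Choose $T$ with $\mathbb P[|X_1|>T]\le\varepsilon$, and cut $[-T,T]$ into $N$ equal blocks. In each block, the first fraction $\varepsilon$ forms one *wide* interval, and the rest is cut into $N$ equal *narrow* intervals. With the two outer half-lines and class 0, this gives $K=N(N+1)+3$. The uniform predictor shows that we may take $\ell=\log K$. Thus $\Lambda=O(\log N)$ for fixed $\varepsilon$.

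For large $\lambda$, every narrow class has probability at most $T/N^2$. Every wide class $j$ has $\pi_j\ge\varepsilon T\varphi(T)/N$, and its mean $x_j=\mathbb E[X_1\mid Y=j]$ lies in its block.

By (5), $q_j\varphi/\pi_j$ is a probability density with mean $x_j$. Apply Jensen's inequality first to the concave function $\log q_j$, and then to the convex function $t\log t$:

$$\log q_j(x_j)\ge\frac{\mathbb E[q_j(X_1)\log q_j(X_1)]}{\pi_j}\ge\log\pi_j.$$

Every $x\in[-T,T]$ is within $2T/N$ of some $x_j$. The Lipschitz bound on $\log q_{\max}$ then gives

$$q_{\max}(x)\ge\frac{\varepsilon T\varphi(T)}{N}\,e^{-4\Lambda T/N}.$$

By (7), a class that is maximal somewhere in $[-T,T]$ has probability at least $c_\varepsilon/(N\log N)$, where $c_\varepsilon>0$ depends on neither $N\ge2$ nor $\lambda$. For large $N$ this exceeds $T/N^2$, so no narrow class is maximal in $[-T,T]$.

In the tree model, the total probability of the narrow classes tends, as $N\to\infty$, to

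$$(1-\varepsilon)^2\,\mathbb P[|X_1|\le T]\ge(1-\varepsilon)^3>1-3\varepsilon.$$

Choose $N$ large, then $\lambda$ large, and apply (6) with $\mathcal K$ the set of narrow classes. ∎
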